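# Teaching a Self-Reliant Learner

Claude

*Autonomous unpublished manuscript*

In the teaching model of Goldman and Mathias, a learner must output the target on every correctly labeled superset of its teaching set. We ask how many mistakes this obligation costs the same learner in the on-line model, where no teacher is present. We prove that every finite class of VC-dimension $d$ has a randomized learner that can be taught with $\mathrm{poly}(d/\varepsilon)$ examples and whose expected mistake bound is within a factor $1+\varepsilon$ of the best possible. We also prove that the optimal deterministic mistake bound $\ell$ is attained exactly by a learner that can be taught with $\ell$ examples. On the negative side, for classes of VC-dimension at most two these goals can require $\Omega(1/\varepsilon)$ and $\ell-1$ examples, respectively. With fewer than $d$ examples the cost can be exponential, even for axis-parallel rectangles.

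## 1. INTRODUCTION

Goldman and Mathias [8] showed that a teacher needs far fewer examples when its learner has been designed to cooperate. Such a learner draws strong conclusions from small samples: as soon as its data contain the teaching set of a consistent concept, it must output that concept. It cannot tell whether those examples came from a teacher, so an adversary can mislead it by presenting the teaching sets of one wrong concept after another.

Consider axis-parallel rectangles in an $n\times n$ grid. A learner that outputs the smallest rectangle containing the positive examples can be taught with two corners, but it can also be made to err on the order of $n$ times. The halving algorithm errs at most $4\log n$ times. One might hope to combine the two, halving until the data look like a lesson. We show that this is impossible: *every* learner that can be taught rectangles with two examples can be forced to make $n/4-1$ mistakes.

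In their closing remarks, Goldman and Mathias anticipate that the most teachable learners may do badly against an adversary. We ask whether this conflict is unavoidable. *How many examples does the teacher need if its learner must also be optimal, or nearly optimal, on its own?*

Let $d$ be the VC-dimension of the class. Let $\ell$ and $\rho$ be its optimal deterministic and randomized mistake bounds. The answer depends sharply on whether exact optimality is required.

- For mistake bound exactly $\ell$, teaching sets of size $\ell$ always suffice (Theorem 2). Size $\ell-1$ can be necessary, even when $d\le2$ and some other learner can be taught with one example (Theorem 9).
- For mistake bound $(1+\varepsilon)\rho$, teaching sets of size $\tilde O(d^3/\varepsilon^2)$ always suffice (Theorem 5). This is our main result. The size does not depend on $\ell$, on the number of concepts, or on the number of instances. A polynomial dependence on both $d$ and $1/\varepsilon$ is necessary.
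- With teaching sets of size less than $d$, the mistake bound can be exponential in $\ell$ for fixed $d$ (Theorem 8).

We count examples and mistakes only, and make no claims about computation time.

## 2. PREVIOUS WORK

Goldman and Kearns [7] require a teaching set to work for all consistent learners. Our conflict does not arise in their model, but a class $\mathcal C$ of VC-dimension one may need $|\mathcal C|-1$ examples. Goldman and Mathias [8] turn any deterministic query algorithm into a teachable learner, which gives teaching sets of size $\ell$. Their learner reruns the algorithm on the least counterexamples available, and this construction is not designed to preserve the algorithm's mistake bound.

Kirkpatrick, Simon, and Zilles [11] characterized the optimal teaching set size in this model as the no-clash teaching dimension. It is at most the recursive teaching dimension of Zilles *et al.* [14]. Building on Chen, Cheng, and Tang [4], Hu *et al.* [10] bounded the latter by $O(d^2)$. Benevides *et al.* [1] recently constructed classes whose no-clash teaching dimension is $\Omega(d^2)$; see also [15]. In [15] the recursive teaching dimension is also bounded by $d$ times a factor logarithmic in $\ell$, and [16] gives related bounds. In these results $\ell$ is a parameter of the class, not a guarantee for the learner being taught. We know of no earlier study of the trade-off between the two requirements.

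Littlestone [12] characterized $\ell$ by means of shattered trees, and Filmus *et al.* [5] did the same for $\rho$. Our learners are weighted versions of their optimal algorithms. We borrow three further ideas. Samples beyond which a dimension cannot be lowered appear in the irreducible classes of Ghazi *et al.* [6]. Lemma 7 adapts the exchange argument of [4, 10]. Lemma 4 uses the device of guessing where the errors lie, as in Cesa-Bianchi *et al.* [3]; nearly consistent paths in trees are also the main tool for the bound in [15].

## 3. OUR MODEL

Let $\mathcal X$ be a finite instance space and $\mathcal C$ a class of at least two functions from $\mathcal X$ to $\{0,1\}$, with VC-dimension $d$. A *sample* is a set of labeled examples. For $V\subseteq\mathcal C$ and a sample or sequence of examples $S$, let $V[S]$ be the set of members of $V$ consistent with $S$. We write $\log$ for $\log_2$.

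A *learner* $L$ maps a sample, possibly at random, to a hypothesis $\mathcal X\to\{0,1\}$. As permitted in [8], the hypothesis need not belong to $\mathcal C$. A *teacher* $T$ assigns to each $f\in\mathcal C$ a sample $T(f)$ consistent with $f$. The pair is *valid* if $L(S)=f$ with probability one whenever $S\supseteq T(f)$ is consistent with $f$. We call $L$ *$t$-teachable* if it belongs to a valid pair with $|T(f)|\le t$ for all $f$.

The same learner can be run on-line. Given a target $f\in\mathcal C$ and instances $x_1,x_2,\dots$, let $S_i=\{(x_j,f(x_j)):j\le i\}$. The *mistake bound* of $L$ is

$$M(L)=\sup_{f,\;x_1,x_2,\dots}\ \sum_i\Pr\bigl[L(S_{i-1})(x_i)\ne f(x_i)\bigr].$$

A *tree* is a finite binary tree in which every internal node carries an instance and has two outgoing edges, labeled 0 and 1. A *path* $P$ runs from the root to a leaf and is read as a sequence of $|P|$ labeled examples. A *random path* is chosen by tossing a fair coin at each node. A tree is *shattered* by $V$ if $V[P]\neq\emptyset$ for every path $P$. No instance repeats along a path of a shattered tree, so there are finitely many such trees.

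Taking maxima over the trees shattered by $\mathcal C$, define

$$\ell=\max\,\min_P|P|,\qquad \rho=\max\,\tfrac12\,\mathbf E|P|.$$

Then $\ell$ is the least mistake bound of any deterministic on-line algorithm [12], and $\rho$ is the least expected mistake bound of any randomized one [5]. In particular, $\rho\le\ell$. Also $2\rho\le\log|\mathcal C|$, since $\mathbf E|P|$ is the entropy of a distribution on at most $|\mathcal C|$ leaves.

We use two standard facts.

*Sauer's lemma* [13]. On any $q\ge d$ instances, $\mathcal C$ induces at most $(eq/d)^d$ labelings.

*The net theorem* [2, 9]. For $0<\gamma\le1/2$ there is an integer $z=O((d/\gamma)\log(1/\gamma))$ with the following property. Every finite sequence $W$ of examples consistent with a member of $\mathcal C$ contains a sample $Z$ of size at most $z$ such that each $g\in\mathcal C[Z]$ errs on at most $\gamma|W|$ entries of $W$. We call $Z$ a *$\gamma$-net* for $W$.

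## 4. GENERAL RESULTS

Both of our constructions give each concept $f$ a weight $w(f)\ge0$. The learner plays optimally as though it will be charged $w(f)$ extra mistakes if the target is $f$. The weights must be large enough that a few examples commit the learner to $f$, but small enough that the worst-case charge hardly grows.

For nonempty $V\subseteq\mathcal C$, taking the outer maxima over trees shattered by $V$, let

$$D_w(V)=\max\,\min_P\Bigl(|P|+\max_{f\in V[P]}w(f)\Bigr),$$

$$R_w(V)=\max\,\mathbf E\Bigl(\tfrac12|P|+\max_{f\in V[P]}w(f)\Bigr).$$

Thus $D_0(\mathcal C)=\ell$ and $R_0(\mathcal C)=\rho$.

**LEMMA 1.** *Let $\Phi$ be $D_w$ or $R_w$. Suppose that each $f\in\mathcal C$ has a consistent sample $T(f)$ of size at most $t$ with $\Phi(\mathcal C[T(f)])=w(f)$. Then there is a $t$-teachable learner $L$ with $M(L)\le\Phi(\mathcal C)$. If $\Phi=D_w$ and the weights are integers, then $L$ is deterministic.*

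*Proof.* The function $\Phi$ is monotone under inclusion, and the one-leaf tree shows that $\Phi(V)\ge w(f)\ge0$ for all $f\in V$.

Given $S$ with $\mathcal C[S]\ne\emptyset$, the learner labels each instance $x$ as follows. If all members of $\mathcal C[S]$ agree on $x$, it uses their label. Otherwise, for $b\in\{0,1\}$, let

$$\Delta_b=\Phi(\mathcal C[S])-\Phi(\mathcal C[S\cup\{(x,b)\}])\ge0.$$

The learner chooses label 1 with probability $\min(1,\Delta_0)$. This choice is deterministic when $\Phi$ is integer valued.

Join optimal trees for the two subclasses below a root carrying $x$. For $D_w$ this shows that $\max(\Delta_0,\Delta_1)\ge1$, and for $R_w$ that $\Delta_0+\Delta_1\ge1$. In either case, if the true label is $b$, the probability of a mistake is at most $\Delta_b$. These bounds telescope, so $M(L)\le\Phi(\mathcal C)$.

Now let $S\supseteq T(f)$ be consistent with $f$. For every $x$,

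$$w(f)\le\Phi(\mathcal C[S\cup\{(x,f(x))\}])\le\Phi(\mathcal C[S])\le\Phi(\mathcal C[T(f)])=w(f).$$

Hence $\Delta_{f(x)}=0$ wherever it is defined, and the learner outputs $f$ with probability one. ∎

We first show that exact optimality can always be achieved with $\ell$ examples.

**THEOREM 2.** *Every class has a deterministic $\ell$-teachable learner with mistake bound $\ell$.*

*Proof.* Among the nonnegative integer weightings with $D_w(\mathcal C)\le\ell$, choose one of maximum total weight. It exists because $w=0$ qualifies and no weight can exceed $\ell$.

Fix $f$, and obtain $w'$ from $w$ by adding one to the weight of $f$. By maximality, some shattered tree has score at least $\ell+1$ under $w'$ on every path. Let $P$ be its unique path consistent with $f$. Every other path has the same score under $w$ as under $w'$. It follows that

$$D_w(\mathcal C[P])\le\ell-|P|,\tag{1}$$

since otherwise attaching an optimal tree for $\mathcal C[P]$ at the end of $P$ would give $D_w(\mathcal C)\ge\ell+1$.

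By (1), every $g\in\mathcal C[P]$ has $|P|+w(g)\le\ell$. The score of $P$ under $w'$ must therefore be attained by $f$, so $w(f)\ge\ell-|P|$. With (1) this gives

$$D_w(\mathcal C[P])=w(f)=\ell-|P|.$$

In particular $|P|\le\ell$. Let $T(f)$ consist of the examples of $P$, and apply Lemma 1. ∎

To obtain teaching sets whose size does not depend on $\ell$, we introduce the *reminder game* on a class $V$. It is played by an opponent and a keeper, starting from $Q_0=\emptyset$. Round $i$ proceeds as follows.

- The opponent presents a finite, possibly empty, sequence $P_i$ of labeled examples and a concept $f_i\in V$ consistent with both $Q_{i-1}$ and $P_i$.
- The keeper replies with any sample $Q_i$ consistent with $f_i$.

The opponent is bound only by the latest reminder and may contradict its earlier examples. The keeper knows the whole history, but must keep the reminders short. Choosing a fresh net in each round gives an error bound that grows with the number of rounds. The next lemma avoids this growth.

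**LEMMA 3.** *For $0<\eta\le1/2$ there is $t=O((d^3/\eta)\log(d/\eta))$ and a deterministic keeper strategy on $\mathcal C$ such that, for every $i$, we have $|Q_i|\le t$ and every $g\in\mathcal C[Q_i]$ errs on at most an $\eta$ fraction of the concatenation $P_1P_2\cdots P_i$.*

We also need to know that a small fraction of errors has little effect on $\rho$. Let $H(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$.

**LEMMA 4.** *Let $0<\eta\le1/2$. Suppose that for every path $W$ of a tree, some $f\in\mathcal C$ errs on at most $\eta|W|$ entries of $W$. Then a random path satisfies*

$$\bigl(1-\sqrt{2H(\eta)}\bigr)\cdot\tfrac12\,\mathbf E|W|\le\rho.$$

We prove both lemmas after deriving the main result from them.

**THEOREM 5.** *For every class $\mathcal C$ and every $0<\varepsilon\le1$, there is a $t$-teachable randomized learner $L$ with*

$$t=O\Bigl(\frac{d^3}{\varepsilon^2}\log^2\frac{2d}{\varepsilon}\Bigr)\qquad\text{and}\qquad M(L)\le(1+\varepsilon)\rho.$$

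*The implied constant is absolute.*

*Proof.* Choose $\eta<1/2$ with $H(\eta)=\varepsilon^2/8$, so that $1/\eta=O(\varepsilon^{-2}\log(2/\varepsilon))$. Take $t$ from Lemma 3. Define weightings by $w_0=0$ and

$$w_{j+1}(f)=\min\bigl\{R_{w_j}(\mathcal C[Q]):\ |Q|\le t,\ f\in\mathcal C[Q]\bigr\}.\tag{2}$$

Since $R_{w_j}(V)\ge w_j(f)$ for $f\in V$, the weights are nondecreasing in $j$. We claim that, for every $j$,

$$R_{w_j}(\mathcal C)\le(1+\varepsilon)\rho.\tag{3}$$

Fix $j$ and play $j+1$ rounds of the reminder game, with the keeper following Lemma 3. In round $i$ the opponent takes a tree attaining $R_{w_{j+1-i}}(\mathcal C[Q_{i-1}])$. It presents a random path $P_i$ of that tree, together with a concept $f_i\in\mathcal C[Q_{i-1}][P_i]$ maximizing $w_{j+1-i}$. All ties are broken by a fixed rule. Conditional on the earlier rounds,

$$R_{w_{j+1-i}}(\mathcal C[Q_{i-1}])=\mathbf E\bigl(\tfrac12|P_i|+w_{j+1-i}(f_i)\bigr).$$

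For $i\le j$, equation (2) gives $w_{j+1-i}(f_i)\le R_{w_{j-i}}(\mathcal C[Q_i])$. For $i=j+1$ the weight is zero. Combining the rounds, we obtain

$$R_{w_j}(\mathcal C)\le\tfrac12\,\mathbf E|W|,\qquad\text{where } W=P_1\cdots P_{j+1}.$$

Each label in $W$ is a fresh fair coin. Each instance, and the decision to stop, is determined by the preceding coins. Thus $W$ is a random path of a finite tree. By Lemma 3, the concept $f_{j+1}$ errs on at most $\eta|W|$ of its entries. Lemma 4 now gives $\frac12\mathbf E|W|\le\rho/(1-\varepsilon/2)\le(1+\varepsilon)\rho$, proving (3).

Since $w_j(f)\le R_{w_j}(\mathcal C)$, the weights are bounded and converge to a weighting $w$. Each $R_w(V)$ is a maximum of finitely many continuous functions of $w$, so we may pass to the limit in (2) and (3). Hence $R_w(\mathcal C)\le(1+\varepsilon)\rho$, and every $f$ has a consistent sample $T(f)$ of size at most $t$ with $R_w(\mathcal C[T(f)])=w(f)$. Lemma 1 completes the proof. ∎

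Always choosing the more probable label preserves validity and at most doubles the mistake bound. So a deterministic learner can nearly match the guarantee of the halving algorithm while being taught with a number of examples independent of $|\mathcal C|$.

**COROLLARY 6.** *With $t$ as in Theorem 5, every class has a deterministic $t$-teachable learner with mistake bound at most $(1+\varepsilon)\min\{2\ell,\ \log|\mathcal C|\}$.*

We turn to the deferred proofs. For nonempty $V\subseteq\mathcal C$, let $\pi(V)$ be the largest $q\ge0$ such that $V$ induces at least $(3/2)^q$ labelings on some set of $q$ instances. This quantity is monotone in $V$, and it is zero only when $|V|=1$. Since $eu<(3/2)^u$ for $u\ge8$, Sauer's lemma gives $\pi(V)\le8d$.

**LEMMA 7.** *Let $z\ge0$ and $s=16d+z$, and let $S$ be a sample of size at most $s+z$. Let $U$ be the set of $g\in V[S]$ for which no sample $K$ of size at most $s$ satisfies $g\in V[K]\subseteq V[S]$. If $U\ne\emptyset$, then $\pi(U)<\pi(V)$.*

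*Proof.* Let $q=\pi(U)$, and let $Y$ be a set of $q$ instances on which $U$ induces $N\ge(3/2)^q$ labelings. Regard each such labeling $B$ as a sample and choose $g_B\in U[B]$. Let $S_B\subseteq S$ be minimal under inclusion subject to $V[B\cup S_B]\subseteq V[S]$.

The concept $g_B$ is consistent with $B\cup S_B$ and lies in $U$, so $|B\cup S_B|>s$. Hence

$$|S_B|>s-8d=8d+z\ge|S|/2.$$

Some example $(x,b)\in S$ therefore belongs to $S_B$ for at least $N/2$ of the labelings $B$.

For each such $B$, minimality gives a concept $g\in V\setminus V[S]$ consistent with $B\cup(S_B\setminus\{(x,b)\})$. Necessarily $g(x)\ne b$, whereas $g_B(x)=b$. Thus $x\notin Y$, and $V$ realizes both extensions of $B$ to $x$. Each of the remaining labelings has at least one extension. So $V$ induces at least $3N/2$ labelings on $Y\cup\{x\}$, and $\pi(V)\ge q+1$. ∎

*Proof of Lemma 3.* Let $\gamma=\eta/(16d)$, let $z$ be the size bound for $\gamma$-nets, and let $s=16d+z$. We prove the following by induction on $p$.

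> If $V\subseteq\mathcal C$ is nonempty and $\pi(V)\le p$, then the keeper can play on $V$ so that $|Q_i|\le p(s+2z)$ and every $g\in V[Q_i]$ errs on at most a $2p\gamma$ fraction of $P_1\cdots P_i$.

Taking $V=\mathcal C$ and $p=8d$ proves the lemma, because $z=O((d^2/\eta)\log(d/\eta))$.

If $p=0$, then $V$ has one member, which is consistent with every $P_i$. Empty reminders suffice.

For $p\ge1$ the keeper plays in phases. At the start of a phase, its latest reminder $S$ satisfies the following invariant: $|S|\le s+z$, and every member of $V[S]$ errs on at most a $2p\gamma$ fraction of the examples presented before the phase. Initially $S=\emptyset$.

Define $U$ from $V$ and $S$ as in Lemma 7. If $U$ is nonempty, then $\pi(U)\le p-1$, and the keeper starts a new *inner game* on $U$ using the inductive strategy.

Consider a round $i$ of the phase. The preceding reminder will always contain $S$, so $f_i\in V[S]$. Let $W_i$ be the sequence of examples presented in this phase, up to and including $P_i$. Let $Z_i$ be a $\gamma$-net for the entries of $W_i$ with which $f_i$ agrees. Every member of $\mathcal C[Z_i]$ then makes at most $\gamma|W_i|$ more errors on $W_i$ than $f_i$ does.

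- *Case 1: $f_i\in U$.* The keeper passes $(P_i,f_i)$ to the inner game, obtains the reply $Q_i'$, and answers
$$Q_i=S\cup Q_i'\cup Z_i.$$
The inner move is legal, since the preceding inner reminder is empty or contained in $Q_{i-1}$. The sample $Q_i$ is consistent with $f_i$, and its size is at most $(s+z)+(p-1)(s+2z)+z=p(s+2z)$.

  By induction, $f_i$ errs on at most a $(2p-2)\gamma$ fraction of $W_i$. Hence every member of $\mathcal C[Z_i]$ errs on at most a $(2p-1)\gamma$ fraction of $W_i$. Together with the invariant for $S$, this gives the required bound for every member of $V[Q_i]$. The phase continues.

- *Case 2: $f_i\notin U$.* There is a sample $K$ of size at most $s$ with $f_i\in V[K]\subseteq V[S]$. The keeper answers
$$Q_i=K\cup Z_i,$$
which is consistent with $f_i$ and has size at most $s+z$.

  If this is the first round of the phase, then $f_i$ makes no errors on $W_i=P_i$. Otherwise round $i-1$ fell under Case 1, and $f_i$ is consistent with $Z_{i-1}$ and $P_i$. Either way, $f_i$ errs on at most a $(2p-1)\gamma$ fraction of $W_i$, so every member of $V[Q_i]$ errs on at most a $2p\gamma$ fraction of $W_i$. Since $V[Q_i]\subseteq V[S]$, the same bound holds for the examples before the phase, with no further loss. Thus $Q_i$ gives the required bound and satisfies the invariant, and a new phase begins with $S=Q_i$. ∎

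*Proof of Lemma 4.* Let $A$ be an on-line algorithm with expected mistake bound $\rho$, extended arbitrarily to sequences inconsistent with $\mathcal C$. Write the random path as $(x_1,y_1),\dots,(x_N,y_N)$. Independently of it, choose independent bits $e_1,e_2,\dots$, each equal to 1 with probability $\eta$.

Run $A$ on the examples $(x_i,y_i\oplus e_i)$. Let $a_i\in[0,1]$ be its probability of error at step $i$, taken over its own coins, and let $\Lambda=\sum_{i\le N}a_i$. Given the earlier steps, the label $y_i\oplus e_i$ is a fair coin, so $a_i$ has conditional mean $1/2$. By Hoeffding's lemma, for $\lambda>0$ the conditional mean of $\exp(\lambda/2-\lambda a_i-\lambda^2/8)$ is at most one. As $N$ is a bounded stopping time,

$$\mathbf E\exp\bigl((\lambda/2-\lambda^2/8)N-\lambda\Lambda\bigr)\le1.$$

Fix a path and a concept $f$ that errs on $r\le\eta N$ of its entries. With probability $\eta^r(1-\eta)^{N-r}\ge e^{-H(\eta)N}$, the bits $e_i$ mark exactly those entries. In that event $A$ sees a sequence labeled by $f$, so $\Lambda\le\rho$. Consequently

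$$\mathbf E\exp\bigl((\lambda/2-\lambda^2/8-H(\eta))N-\lambda\rho\bigr)\le1.$$

Jensen's inequality gives $(\lambda/2-\lambda^2/8-H(\eta))\,\mathbf EN\le\lambda\rho$. Take $\lambda=\sqrt{8H(\eta)}$. ∎

## 5. LOWER BOUNDS FOR SPECIFIC CLASSES

In this section we exhibit classes for which small teaching sets force extra mistakes. Both bounds hold for randomized learners with arbitrary hypotheses.

### 5.1. *Rectangles*

Goldman and Mathias [8] observe that axis-parallel rectangles in $\{0,\dots,n-1\}^k$ can be taught with two examples. For $n\ge4$ this class has $d=2k$ and $\ell\le\log|\mathcal C|\le2k\log n$.

**THEOREM 8.** *Let $n\ge4$ be even and let $t<2k$. Every $t$-teachable learner for rectangles in $\{0,\dots,n-1\}^k$ has*

$$M(L)\ge\frac n2\Bigl(1-\frac t{2k}\Bigr)-1.$$

*Proof.* Let $m=n/2$, and consider the $m^{2k}$ rectangles $\prod_i[a_i,b_i]$ with $a_i<m\le b_i$. Varying one of the $2k$ faces while fixing the others gives a *line* of $m$ nested rectangles. There are $2km^{2k-1}$ lines.

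Call a face of $B$ *free* if every rectangle obtained by moving only that face outward is consistent with $T(B)$. A positive example obstructs no face. A negative example obstructs a face only if it violates that face's inequality and no other, so it obstructs at most one. Each rectangle thus has at least $2k-t$ free faces. By averaging, some line contains rectangles $B_1\subset\dots\subset B_r$, with $r\ge m(1-t/(2k))$, for all of which the varying face is free.

Take $B_r$ as the target and choose $x_i\in B_{i+1}\setminus B_i$. Present

$$T(B_1),\ (x_1,1),\ T(B_2),\ (x_2,1),\ \dots,\ T(B_{r-1}),\ (x_{r-1},1).$$

All these examples are consistent with $B_r$. Those preceding the displayed occurrence of $x_i$ are consistent with $B_i$ and include $T(B_i)$. The learner must therefore output $B_i$ and err on $x_i$, for each of the $r-1$ values of $i$. ∎

### 5.2. *Paths with Erasures*

The next class shows that a cost remains even when the teaching sets are much larger than the VC-dimension.

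**THEOREM 9.** *For all $t,m\ge1$ there is a class with $d\le2$ and $\ell=m(t+1)+1$ that has a 1-teachable learner, and for which every $t$-teachable learner has*

$$M(L)\ge\ell+m-\tfrac12.$$

With $m=1$, a learner with mistake bound $\ell$ needs teaching sets of size at least $\ell-1$, so Theorem 2 is within one example of optimal. Letting $m$ grow and using $\rho\le\ell$, we see that the guarantee of Theorem 5 requires $t\ge1/\varepsilon-1$.

*Proof.* Let $h=t+1$ and $n=mh+2$. The instances are the nonroot nodes of a rooted tree, which here is not binary. Its levels form $m$ *blocks* followed by one final *plain* level. Each block has $h+1$ plain levels followed by a level of *markers*. A node directly above a plain level has $hn$ children. A node directly above a marker level has $h$ children $x_1,\dots,x_h$.

The marker $x_j$ *erases* its ancestor on the $j$th level of its block. Its other $h$ plain ancestors in the block form its *support*, which always includes its parent. For each node $u$, the concept $c_u$ is positive on the nonroot nodes from the root down to $u$, except those erased by markers among them. The class consists of all the $c_u$.

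The deepest positive node of $c_u$ is $u$, unless $u$ is the root. A learner that outputs the concept of the deepest positive node seen, or of the root if there is none, is therefore 1-teachable.

A shattered set of instances lies along one branch. The concepts that are positive on its deepest member agree on the earlier blocks, and each omits at most one ancestor of that member within its own block. They cannot shatter two further members, so $d\le2$.

*The value of $\ell$.* Consider the following algorithm. If all consistent concepts agree on the instance, it predicts their label. Otherwise it predicts 1 exactly when the instance is a marker whose whole support has been seen with label 1.

This algorithm errs at most once on each positive instance. Among a positive marker and its $h$ support nodes it errs at most $h$ times, since if all of them appear, the last to appear is predicted correctly. A target with all $m$ markers thus causes at most $mh+1$ false negatives. A target with $b<m$ markers causes at most $bh+h+1\le mh+1$.

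A false positive can occur only at a negative marker $x$ with positive support. The only concept with these labels is $c_v$, where $v$ is the parent of $x$, so no further mistake follows. The node erased by $x$ cannot have appeared earlier, since together with the support it would already have identified $c_v$. That positive node is thus never misclassified, which pays for the false positive.

Hence $\ell\le mh+1$. Equality holds because, along branches that always use the marker $x_1$, each of the $mh+1$ unerased plain levels can be used to force a deterministic learner to err.

*The lower bound.* Fix a valid pair with teaching sets of size at most $t$. Let $v$ be the parent of markers $x_1,\dots,x_h$. For $u$ in the subtree of $x_j$, the concepts $c_u$ and $c_v$ differ only within that subtree and at the node erased by $x_j$. These $h$ regions are disjoint, and $|T(c_v)|<h$. So for some $j$, the sample $T(c_v)$ is consistent with every $c_u$ in the subtree of $x_j$. Call one such $j$ the *color* of $v$.

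We construct a random sequence of examples while descending the tree. On reaching the node $a$ directly above a block, the examples so far will be consistent with every $c_u$ in the subtree of $a$. Working upward from the last plain level of the block, give each node, including $a$, a most frequent color of its children. At least $n$ of its children have that color. Let $j$ be the color of $a$. We descend through nodes of color $j$ as follows.

At level $j$ of the block, move to a child of color $j$ without presenting an example. At each other plain level, select $n$ children of color $j$. Present the first $n-1$ of them in turn with fair-coin labels, stopping at the first label 1. Move to that child, or to the $n$th if every label was 0. The expected number of coins is $2-2^{2-n}$, and each causes a mistake with probability $1/2$. The level therefore contributes $1-2^{1-n}$ expected mistakes.

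On reaching the last plain node $v$ of the block, present $T(c_v)$. Everything seen is consistent with $c_v$, so the learner must output $c_v$. Now present $(x_j,1)$, which it misclassifies with certainty. The descent skipped level $j$ and $v$ has color $j$, so all examples are consistent with every $c_u$ in the subtree of $x_j$. We continue from $x_j$. After the last block we use the coin procedure once more, on $n$ children in the final level.

Every resulting sequence is consistent with a concept, and the sequence does not depend on the learner's coins. Since $n=\ell+1$, the expected number of mistakes is at least

$$\ell\,(1-2^{-\ell})+m\ \ge\ \ell+m-\tfrac12.$$

Some fixed sequence therefore forces at least this many in expectation. ∎

## 6. CONCLUDING REMARKS

A learner can be both easy to teach and nearly optimal without a teacher, and the number of examples needed depends only on $d$ and $\varepsilon$. We have not determined the exponents. The worst-case size for mistake bound $(1+\varepsilon)\rho$ is $\tilde O(d^3/\varepsilon^2)$ by Theorem 5. For $d\ge2$ it is $\Omega(d^2+1/\varepsilon)$ by [1] and Theorem 9. It would be interesting to know whether a constant-factor guarantee on mistakes requires more than the $\Theta(d^2)$ examples needed for teaching alone.

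For deterministic learners, Corollary 6 loses a factor of about two relative to $\ell$. We do not know whether mistake bound $(1+\varepsilon)\ell$ can be achieved deterministically with a number of examples depending only on $d$ and $\varepsilon$.
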